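\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Rp}{\mathbf{R}_+}
\newenvironment{pf}[1][Proof.]{\par\noindent{\bf #1} }{\hfill$\square$\par\bigskip}
\begin{document}
\title{An Elementary Proof of the Self-Adjointness\\ of the Stochastic Airy Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Minami: the Dirichlet Schr\"odinger
operator on the half-line, whose potential is fractional Gaussian noise plus a
continuous function growing at least like a positive power, is almost surely
self-adjoint with purely discrete spectrum. This includes the stochastic Airy
operator. A single pathwise inequality for the Riccati equation shows that the
resolvent is $K^*K$ for an explicit compact Volterra operator $K$, and both
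assertions follow at once. No quadratic forms, oscillation theory or
Weyl--Titchmarsh theory are needed.
\end{abstract}

\section{Introduction.}

For every $\beta>0$, Dumitriu and Edelman \cite{DE} constructed a random
tridiagonal matrix whose eigenvalues have joint density proportional to
\[
e^{-\frac{\beta}{4}\sum_{k=1}^n\lambda_k^2}\prod_{j<k}|\lambda_j-\lambda_k|^{\beta}.
\]
Confirming a prediction of Edelman and Sutton \cite{ES}, Ram\'irez, Rider and
Vir\'ag \cite{RRV} showed that the scaling limit of its largest eigenvalues is
described by the lowest eigenvalues of the stochastic Airy operator
\begin{equation}
H=-\frac{d^2}{dt^2}+t+\frac{2}{\sqrt{\beta}}B'_{\omega}(t),\qquad t\geq0.
\label{airy}
\end{equation}
Here $B_\omega$ is a standard Brownian motion, and the Dirichlet condition is
imposed at $t=0$. In \cite{RRV} the eigenvalue equation is read in the sense of
distributions. Minami \cite{M} treated $H$ as a generalized Sturm--Liouville
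operator (see also Bloemendal \cite{B}) and obtained the following result.

\begin{thm}[\cite{M}]
For every $\omega$, the expression (\ref{airy}) with the Dirichlet condition at
$0$ has a closed symmetric realization in $L^2(\Rp)$. Almost surely, this
realization is self-adjoint and its spectrum is purely discrete.
\end{thm}

This is the case $p(t)=t$, $h=1/2$, $c=2/\sqrt\beta$ of the main theorem of
\cite{M}, which we reprove in this note.

\begin{thm}[\cite{M}]
Let $p$ be a real continuous function on $\Rp=[0,\infty)$ with
$\liminf_{t\to\infty}p(t)/t^{\alpha}>0$ for some $\alpha>0$. Let
$c\in\mathbf R$, and let $X_\omega$ be a fractional Brownian motion with Hurst
parameter $h\in(0,1)$. For every $\omega$, the Dirichlet realization $H_0^S$ of
\begin{equation}
H=-\frac{d^2}{dt^2}+p(t)+cX'_{\omega}(t)
\label{H}
\end{equation}
defined in \S2 is a densely defined, closed, symmetric operator in $L^2(\Rp)$.
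Almost surely it is self-adjoint and bounded below, and its spectrum is purely
discrete.
\end{thm}

By a fractional Brownian motion we mean a centered Gaussian process, all of whose
paths are continuous and start at $0$, with
$\mathbf E[(X(t)-X(s))^2]=|t-s|^{2h}$. The operator $H_0^S$ is the same as in
\cite{M}. The additional assumption $p\geq0$ made there will not be used.

The proof in \cite{M} splits $X_\omega$ into a moving average and a remainder,
and shows that the resulting quadratic form is semi-bounded and closed, with
compactly embedded domain. It then identifies the operator of the form with
$H_0^S$, using oscillation theory and a limit point theorem of Hartman. Gaudreau
Lamarre \cite{GL} gave a concise and more general construction of the form
operator. The limit point property can also be drawn from the Povzner--Wienholtz
theorem for distributional potentials \cite{AKM,HM}. Even with these
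improvements, one needs a form bound, a compact embedding, and a separate theorem
for self-adjointness.

We shall instead write down the inverse of $H+\mu$. Let $\psi$ solve
$(H+\mu)\psi=0$ with $\psi(0)=0$, $\psi'(0)=1$. If the random constant $\mu$ is
large enough, then $\psi'/\psi$ stays above a positive function tending to
infinity. This alone implies
\begin{equation}
(H+\mu)^{-1}=K^*K,\qquad Kf(t):=\frac1{\psi(t)}\int_0^t\psi(s)f(s)\,ds,
\label{K}
\end{equation}
with $K$ compact.

The closest earlier argument is that of Dumaz, Li and Valk\'o \cite{DLV} for the
operator (\ref{airy}). They prove the asymptotics $\psi'/\psi\sim\sqrt t$, stated
in \cite{RRV}, by means of diffusion estimates and the strong Markov property.
They then apply Weyl's theory and estimate the Green kernel. For $h\neq1/2$ the
Markov property is not available. Factorization through a positive solution is
classical; see \cite{KPST,HM} for distributional potentials, where such a
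solution is derived from the positivity of the operator. Volterra factors of an
inverse also appear at the random matrix hard edge \cite{RR}. The simplification
here comes from Lemma 2, a deterministic argument of a few lines. It produces the
positive solution directly, with a bound valid on the whole half-line, and it
replaces both the form estimates and the diffusion estimates.

In \S2 we define $H_0^S$ and, for completeness, check that it is closed and
symmetric. The almost sure assertions are proved in \S3. We take for granted only
the unique solvability of linear differential equations and textbook facts on
adjoints and compact operators. The two supplements in \S4 are not needed for
Theorems 1 and 2.

\section{The symmetric realization of $H$.}

Throughout, $p$ and $Q$ are real continuous functions on $\Rp$ with $Q(0)=0$. We
give a meaning to $H=-d^2/dt^2+p+Q'$; the choice $Q=cX_\omega$ yields (\ref{H}).

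\begin{definition}[\cite{M,SS}]
Put $u^{[1]}=u'-Qu$. Let ${\cal C}$ be the space of complex functions $u$ such
that $u$ and $u^{[1]}$ are locally absolutely continuous on $\Rp$. For
$u\in{\cal C}$, set
\[
Hu=-(u^{[1]})'-Qu'+pu.
\]
\end{definition}

Every $u\in{\cal C}$ is continuously differentiable. For $\mu\in\mathbf R$ and
$f\in L^1_{loc}(\Rp)$, the equation $(H+\mu)u=f$ is a first order linear system
for $(u,u^{[1]})$ with real continuous coefficients. It therefore has a unique
solution with prescribed values of $u$ and $u'$ at any one point. Differentiating
$[u,v]:=uv'-u'v=uv^{[1]}-u^{[1]}v$, we obtain
\begin{equation}
[u,v]'=v\,Hu-u\,Hv\qquad(u,v\in{\cal C}).
\label{lag}
\end{equation}
Write $L^2=L^2(\Rp)$, and let $H_0$ and $H_0^S$ be the restrictions of $H$ to
\begin{align*}
{\cal D}_0&=\{u\in{\cal C}\cap L^2;\ u(0)=0,\ Hu\in L^2\},\\
{\cal D}_0^S&=\{u\in{\cal D}_0;\ \lim_{t\to\infty}[u,v](t)=0
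\mbox{ for all }v\in{\cal D}_0\}
\end{align*}
respectively. The space ${\cal D}_0$ is invariant under complex conjugation. So
by (\ref{lag}), an element $u$ of ${\cal D}_0$ lies in ${\cal D}_0^S$ exactly when
\begin{equation}
(Hu,v)=(u,Hv)\qquad\mbox{for all }v\in{\cal D}_0.
\label{sym}
\end{equation}
The next fact and its proof are standard in Sturm--Liouville theory (compare
\cite[Chapter X]{St}).

\begin{prop}
$H_0^S$ is densely defined, closed and symmetric, and $H_0^S=H_0^*$.
\end{prop}

\begin{pf}
Let ${\cal D}_c\subset{\cal D}_0^S$ consist of the elements of ${\cal D}_0$ which
vanish for large $t$. We claim that if $v,w\in L^2$ and $(Hu,v)=(u,w)$ for all
$u\in{\cal D}_c$, then $v\in{\cal D}_0$ and $Hv=w$.

Take solutions of $H\varphi=0$ and $Hv_1=w$ with $\varphi(0)=v_1(0)=0$ and
$\varphi'(0)=1$. Given $f\in L^2$ of compact support, let $u$ be the solution of
$Hu=f$ which vanishes for large $t$. By (\ref{lag}), $\int f\varphi=-u(0)$. If
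this number is zero, then $u\in{\cal D}_c$, and the hypothesis and (\ref{lag})
give
\[
\int f\overline v=\int u\overline w=\int f\overline{v_1}.
\]
Thus the functional $f\mapsto\int f\,\overline{(v-v_1)}$ vanishes on the kernel
of $f\mapsto\int f\varphi$. Hence $v-v_1$ is a multiple of $\varphi$, which
proves the claim.

With $v=0$, the claim says that only $w=0$ is orthogonal to ${\cal D}_c$, so
${\cal D}_c$ is dense. The claim also gives $H_0^*\subset H_0$, and then
$H_0^*=H_0^S$ by (\ref{sym}). So $H_0^S$ is closed, being an adjoint, and it is
symmetric by (\ref{sym}).
\end{pf}

\section{Almost sure self-adjointness and discreteness of the spectrum.}

Probability enters only through the following crude bound, which comes from
Kolmogorov's dyadic argument.

\begin{lemma}
Let $\gamma>0$. For almost every $\omega$ there is a finite $C_\omega$ such that
\[
|X_\omega(t)-X_\omega(s)|\leq C_\omega(1+t)^\gamma\qquad(0\leq s\leq t\leq s+1).
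\]
\end{lemma}

\begin{pf}
Let $M_n=\sup_{0\leq y<2}|X(n+y)-X(n)|$. The binary expansion of $y$ and the
continuity of $X$ give
\[
M_n\leq\sum_{j\geq0}\ \max_{1\leq i\leq2^{j+1}}|X(n+i2^{-j})-X(n+(i-1)2^{-j})|.
\]
Bounding the $k$-th power of each maximum by the sum of the $k$-th powers, we get
\begin{equation}
\|M_n\|_{L^k(\mathbf P)}\leq\|Z\|_{L^k(\mathbf P)}\sum_{j\geq0}2^{(j+1)/k-jh},
\label{mom}
\end{equation}
where $Z$ is standard normal. If $k>\max(1/h,1/\gamma)$, it follows that
$\sum_n(1+n)^{-\gamma k}M_n^k$ has finite expectation. Hence
$\sup_n(1+n)^{-\gamma}M_n<\infty$ almost surely. Finally,
$|X(t)-X(s)|\leq2M_{\lfloor s\rfloor}$.
\end{pf}

The next two statements are deterministic. In both, we assume that there are a
real number $\mu$ and a continuous non-decreasing function $g\geq1$ on $\Rp$,
tending to infinity, such that
\begin{equation}
|Q(t)-Q(s)|\leq g(t),\quad p(s)+\mu\geq6g(t)^2
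\qquad\mbox{whenever }0\leq s\leq t\leq s+\frac1{g(t)}.
\label{hyp}
\end{equation}
Let $\psi$ be the real solution of $(H+\mu)\psi=0$ with $\psi(0)=0$ and
$\psi'(0)=1$. On an interval where $\psi\neq0$, put $z=\psi'/\psi$. The function
$z-Q=\psi^{[1]}/\psi$ has derivative $p+\mu-Qz-(z-Q)z=p+\mu-z^2$. This gives the
Riccati equation
\begin{equation}
z(s)=z(t)-\{Q(t)-Q(s)\}-\int_s^t\{p(y)+\mu-z(y)^2\}\,dy.
\label{ric}
\end{equation}

\begin{lemma}
Under (\ref{hyp}), we have $\psi>0$ and $\psi'>g\psi$ on $(0,\infty)$.
\end{lemma}

\begin{pf}
The continuous function $\psi'-g\psi$ equals $1$ at the origin. As long as it is
positive, $\psi(t)\exp(-\int_0^tg)$ increases strictly from $0$. So it suffices
to show that $\psi'-g\psi$ has no zero.

Suppose that $t$ is its first zero, and put $b=g(t)$. Then $z$ is continuous and
positive on $(0,t]$, with $z(t)=b$ and $z(0+)=+\infty$. Move to the left from
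$t$, and stop at the first point $s$ where
\[
z(s)=2b\qquad\mbox{or}\qquad t-s=1/b.
\]
Since $z(0+)=+\infty$, this happens at some $s\in(0,t)$. On $[s,t]$ we have
$0<z\leq2b$, and hence $p+\mu-z^2\geq2b^2$. Now (\ref{hyp}) and (\ref{ric}) yield
\[
0<z(s)\leq2b-2b^2(t-s),
\]
which rules out both $z(s)=2b$ and $t-s=1/b$. This is a contradiction.
\end{pf}

\begin{prop}
Under (\ref{hyp}), the operator $K$ in (\ref{K}) is compact on $L^2$, and
$H_0+\mu$ is a bijection of ${\cal D}_0$ onto $L^2$ with inverse $K^*K$.
Consequently $H_0^S=H_0$ is self-adjoint, is bounded below by $-\mu$, and has
purely discrete spectrum.
\end{prop}

\begin{pf}
By Lemma 2, the kernel of $K$ satisfies
\begin{equation}
0<\frac{\psi(s)}{\psi(t)}\leq e^{-g(s)(t-s)}\qquad(0<s\leq t).
\label{ker}
\end{equation}
Its part with $s\leq N$ is square integrable, and so defines a compact operator.
Its part with $s>N$ is dominated by the convolution kernel
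$e^{-g(N)(t-s)}1_{\{s\leq t\}}$, and so defines an operator of norm at most
$1/g(N)$. Letting $N\to\infty$, we see that $K$ is compact.

Given $f\in L^2$, put $u=K^*Kf\in L^2$, that is,
\[
u(t)=\psi(t)\int_t^\infty\frac{Kf(s)}{\psi(s)}\,ds\qquad(t>0).
\]
Let $v\in{\cal C}$ be any solution of $(H+\mu)v=f$ with $v(0)=0$. By (\ref{lag}),
$[v,\psi](t)=\int_0^t\psi f$. Dividing by $-\psi^2$, we find
\[
(v/\psi)'=-Kf/\psi=(u/\psi)'\qquad\mbox{on }(0,\infty).
\]
So $u-v$ is a multiple of $\psi$. Therefore $u\in{\cal D}_0$ and $(H_0+\mu)u=f$.
Moreover $H_0+\mu$ is injective, because an element of its kernel is a multiple
of $\psi$, and the positive increasing function $\psi$ is not in $L^2$.

Thus $H_0+\mu$ is the inverse of the injective, non-negative, compact
self-adjoint operator $K^*K$. It is therefore self-adjoint, and has an
orthonormal basis of eigenfunctions whose eigenvalues are positive and tend to
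infinity. Finally $H_0^S=H_0^*=H_0$.
\end{pf}

\begin{pf}[Proof of Theorem 2.]
The assertion for every $\omega$ is Proposition 1. Now fix an $\omega$ for which
Lemma 1 holds with $\gamma=\alpha/3$, and set
\[
g(t)=(1+|c|C_\omega)(1+t)^{\alpha/3},\qquad
\mu=\sup_{s\geq0}\{6g(s+1)^2-p(s)\}.
\]
The growth assumption on $p$ makes $\mu$ finite. Since $1/g\leq1$, condition
(\ref{hyp}) holds for $Q=cX_\omega$, and Proposition 2 applies.
\end{pf}

\section{Remarks and an extension.}

\subsection{Agreement with the stochastic Airy spectrum.}

Let $p(t)=t$ and $Q=(2/\sqrt\beta)B_\omega$. An eigenfunction in the sense of
\cite{RRV} is a non-zero, locally absolutely continuous function $u$ with
\begin{equation}
u(0)=0,\qquad\int_0^\infty\{|u'|^2+(1+t)|u|^2\}\,dt<\infty,
\label{Lstar}
\end{equation}
which solves $Hu=\lambda u$ in distributions, $Q'u$ being read as $(Qu)'-Qu'$.
That these are almost surely the eigenfunctions of $H_0$ is a by-product of the
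form method of \cite{M}. It can be recovered here as follows.

For such a $u$, the equation says that $(u^{[1]})'=(t-\lambda)u-Qu'$, which is
locally integrable. Hence $u\in{\cal D}_0$ and $H_0u=\lambda u$.

Conversely, take $\omega$, $g$ and $\mu$ as in the proof of Theorem 2, with
$\alpha=1$. Let $H_0u=\lambda u$, where we may take $u$ real. We must check
(\ref{Lstar}). We have $u=(\lambda+\mu)K^*Ku$, and $Ku$ is bounded by (\ref{ker})
and the Schwarz inequality. If $f={\cal O}((1+t)^{-a})$ on $\Rp$ with $a\geq0$,
then (\ref{ker}) gives $Kf={\cal O}((1+t)^{-a})$ and
$K^*f={\cal O}((1+t)^{-a-1/3})$. By iteration, $u$ decays faster than any power.
Since $Q$ grows at most polynomially by Lemma 1, $(1+t+Q^2)u^2$ is integrable.
Next,
\[
(uu^{[1]})'=(u')^2-2Quu'+(t-\lambda)u^2\geq\tfrac12(u')^2-(2Q^2+|\lambda|)u^2.
\]
If $u'\notin L^2$, then $uu^{[1]}=\frac12(u^2)'-Qu^2$ tends to $+\infty$. As
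$Qu^2$ is integrable, this forces $u^2\to\infty$, which is absurd. So
(\ref{Lstar}) holds.

\subsection{Slowly growing potentials.}

The form construction in \cite{GL} assumes $p(t)/\log t\to\infty$, and it is
asked there whether this is necessary for the resolvent to be compact. For
(\ref{H}) less is enough, because (\ref{hyp}) involves only increments over
intervals of length $1/g$.

\begin{thm}
The conclusions of Theorem 2 remain true if the growth assumption on the
continuous function $p$ is weakened to $p(t)/(\log t)^{1/(1+h)}\to\infty$ as
$t\to\infty$.
\end{thm}

\begin{pf}
Let $M(x,\delta)=\sup_{0\leq y<2\delta}|X(x+y)-X(x)|$, which has the law of
$\delta^hM_0$. By (\ref{mom}) and the bound $\|Z\|_{L^k(\mathbf P)}\leq\sqrt k$,
there is a constant $A$, depending only on $h$, such that
\[
\|M(x,\delta)\|_{L^k(\mathbf P)}\leq A\sqrt k\,\delta^h\qquad(k\geq2/h).
\]
Take $\delta_n=(\log(n+3))^{-1/(2+2h)}$ and $k=4\log(n+3)$, so that
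$\sqrt k\,\delta_n^h=2/\delta_n$. For large $n$, Markov's inequality gives
\[
\mathbf P\bigl(M(x,\delta_n)>2eA/\delta_n\bigr)\leq e^{-k}=(n+3)^{-4}.
\]
Apply this to the ${\cal O}(n^2)$ multiples $x$ of $\delta_n$ in $[0,n+1]$. By
the Borel--Cantelli lemma, almost surely there is a finite $C_\omega$ such that,
for all $n\geq0$,
\[
|X_\omega(t)-X_\omega(s)|\leq C_\omega/\delta_n
\qquad(0\leq s\leq t\leq n+1,\ t-s\leq\delta_n).
\]
Put $g(t)=(1+|c|C_\omega)(\log(t+3))^{1/(2+2h)}$. Choosing $n=\lfloor t\rfloor$,
we obtain the first inequality of (\ref{hyp}). The second holds with
$\mu=\sup_{s\geq0}\{6g(s+1)^2-p(s)\}$, which is finite by assumption.
Propositions 1 and 2 complete the proof.
\end{pf}

\end{document}
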